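# Close and Sample: Polynomial-Time Posterior Inference for Rank-Two Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise preference probabilities define a posterior distribution over rankings. Liu, Chen, and Yan recently showed that its mode can be found by sorting when the log-odds matrix $W$ has rank two. We ask whether the same structure allows one to sample the posterior and estimate its normalizing constant.

For every acyclic rank-two matrix, we prove that adjacent swaps mix in polynomial time, which solves both problems. With cycles, adjacent swaps can be exponentially slow. We nevertheless solve both problems to accuracy $\varepsilon$ in polynomial time whenever $\sum_j|W_{ij}|\ge C\log(n/\varepsilon)$ for every item $i$, where $C$ is an absolute constant. Thus an average log-odds magnitude of order $(\log n)/n$ in each row suffices.

Both results rest on a new spectral-gap theorem for biased permutations whose items have unequal lengths. It covers instances outside the monotone class of Fill's recently proved conjecture. Cyclic matrices with weaker rows remain open.

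## 1 Introduction

A leaderboard displays one list, but its users also need to know how firm that list is. They may want the probability that the leader is really first, or an interval for an item's rank. Given probabilities $p_{ij}=1-p_{ji}$ that item $i$ should precede item $j$, these are questions about

$$
\mu(\sigma)=\frac{\mathcal L(\sigma)}{Z},\qquad \mathcal L(\sigma)=\prod_{r<s}p_{\sigma_r\sigma_s},\qquad Z=\sum_\sigma\mathcal L(\sigma).
$$

This is the posterior under a uniform prior, also known as the Babington Smith model [2].

Liu, Chen, and Yan [1] consider log-odds $W_{ij}=\log(p_{ij}/p_{ji})$ of rank two. This class contains Bradley–Terry and allows preference cycles. They express $\log\mathcal L$, up to a constant, as the signed area of a closed polygon. Their algorithm CloseSort maximizes it by sorting the edges by angle. We study the whole distribution of that polygon.

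The closest sampling results assume that the preferences agree with a linear order, and that they are monotone [3] or bounded away from $1/2$ [4]. Rank-two preferences need satisfy none of these assumptions (Section 6).

Our contributions are:

1. **A weighted mixing criterion.** Adjacent swaps have a polynomial spectral gap if the items can be given polynomially bounded lengths satisfying one linear inequality per triple (Theorem 1).
2. **All acyclic rank-two models.** After a small perturbation, a coordinate of the factors supplies such lengths (Theorem 2).
3. **Cyclic rank-two models.** Under the row condition, almost all posterior mass is covered by polynomially many restricted chains. Their lengths come from the support function of a typical polygon (Theorem 3).

**Table 1.** Polynomial-time results for the posterior $\mu$.

| Class | Cycles | Output |
|---|---|---|
| Monotone [3] or uniformly biased [4] | no | samples and $Z$ |
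| Rank two [1] | yes | mode |
| Acyclic rank two (Theorem 2) | no | samples and $Z$ |
| Rank two with the row condition (Theorem 3) | yes | samples and $Z$ |

## 2 Setup and polygon reduction

We use the following facts from [1]. A skew matrix of rank at most two has factors $h_i\in\mathbb R^2$ with $W_{ij}=\det(h_i,h_j)$. The likelihood is an explicit constant times $e^{J(\sigma)/2}$, where $J(\sigma)=\sum_{r<s}W_{\sigma_r\sigma_s}$.

After adding $h_0=-\sum_i h_i$, rankings correspond to cyclic orders of $h_0,\dots,h_n$. Then $J$ is twice the signed area of the polygon with these edges. Exchanging consecutive blocks with sums $a,b$ changes $J$ by $-2\det(a,b)$. For any vectors with sum zero, angular order maximizes $J$.

Write $\|W\|=\max|W_{ij}|$ and $r_{\min}=\min_i\sum_j|W_{ij}|$. For $0<\varepsilon<1$, *$\varepsilon$-inference* consists of two tasks:

- sample within total variation distance $\varepsilon$ of $\mu$;
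- estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.

The matrix $W$ is rational, and we count operations on real numbers. *Polynomial* means polynomial in the input length, $\|W\|$, and $1/\varepsilon$. Note that $\|W\|\le\log(1/\min p_{ij})$.

We also use a standard mixing bound [9]. Consider a reversible chain with nonnegative spectrum, gap $\gamma$, and stationary law $\nu$. Started at $x$, it is $\varepsilon$-close to $\nu$ after $\gamma^{-1}\log(1/(\varepsilon\nu(x)))$ steps.

## 3 A spectral gap from item lengths

### 3.1 Three items

Give three items lengths $\phi_1,\phi_2,\phi_3\in[1,R]$, and set $t_{ij}=p_{ij}-p_{ji}$. Cyclic sums run over $ijk=123,231,312$. Define

$$
P=\sum_{\rm cyc}(\phi_j+\phi_k)t_{ij}t_{ik},\qquad w(ijk)=p_{ij}p_{ik}p_{jk}.
$$

For functions $u,v$ on the six orders, let $\|u\|^2=\sum wu^2$ and

$$
B(u,v)=\sum_{ijk}w\left[\frac{\phi_i}{\phi_i+\phi_j}u^2+2uv+\frac{\phi_k}{\phi_j+\phi_k}v^2\right].
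$$

**Lemma 1 (Three-item inequality).** *Suppose $P\ge0$. For any function $f$ on the six orders, put*

$$
u(ijk)=p_{ji}\frac{f(ijk)-f(jik)}{\phi_i\phi_j},\qquad v(ijk)=p_{kj}\frac{f(ijk)-f(ikj)}{\phi_j\phi_k}.
$$

*Then $B(u,v)\ge P\|u\|^2/(32R^2)$.*

*Proof.* Work in the space of all pairs $u(ijk)=p_{ji}X_{ij}$, $v(ijk)=p_{kj}Y_{jk}$ with $X,Y$ skew. We bound $B$ on a convenient hyperplane and then transfer the bound to the pairs in the statement.

*A hyperplane.* Let

$$
\kappa_{ij}=\kappa_{ji}=\frac{p_{ij}\phi_i+p_{ji}\phi_j}{\phi_i+\phi_j}\in(0,1),
$$

and suppose that

$$
\sum_{\rm cyc}\kappa_{ij}X_{ij}=0.\tag{1}
$$

Let $\Gamma$ be the product of all six $p_{ij}$. Expanding gives $\|u\|^2=\Gamma\sum_{\rm cyc}X_{ij}^2/(p_{ki}p_{kj})$ and

$$
\frac B\Gamma=\sum_{\rm cyc}\left[\frac{(1-\kappa_{ij})X_{ij}^2}{p_{ki}p_{kj}}+\frac{2Y_{jk}(p_{ji}X_{ij}+p_{ki}X_{ki})+\kappa_{jk}Y_{jk}^2}{p_{ji}p_{ki}}\right].
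$$

Minimize over $Y$. The resulting mixed terms are $-2\sum_{\rm cyc}X_{ij}X_{ki}/\kappa_{jk}$. Squaring (1) shows that they equal $\sum_{\rm cyc}\kappa_{ij}X_{ij}^2/(\kappa_{jk}\kappa_{ki})$. Therefore

$$
\min_Y B=\Gamma\sum_{\rm cyc}\frac{X_{ij}^2}{p_{ki}p_{kj}}\cdot\frac{Q_{ij}}{\kappa_{jk}\kappa_{ki}},
$$

where

$$
Q_{ij}=(1-\kappa_{ij})\kappa_{jk}\kappa_{ki}-p_{ji}p_{kj}\kappa_{ki}-p_{ij}p_{ki}\kappa_{jk}+\kappa_{ij}p_{ki}p_{kj}.
$$

Substitute $\kappa_{ki}=p_{ki}+t_{ik}\phi_i/(\phi_i+\phi_k)$ and $\kappa_{jk}=p_{kj}+t_{jk}\phi_j/(\phi_j+\phi_k)$. With $S=\prod_{\rm cyc}(\phi_i+\phi_j)$, we obtain

$$
\frac{SQ_{ij}}{\phi_i\phi_j}=t_{ij}t_{ik}p_{kj}(\phi_j+\phi_k)-t_{ij}t_{jk}p_{ki}(\phi_i+\phi_k)+t_{ik}t_{jk}(p_{ji}\phi_i+p_{ij}\phi_j).
$$

On writing $p=(1+t)/2$, the cubic terms cancel and the right side equals $P/2$. Thus $Q_{ij}\ge\eta:=P/(16R^2)$, and $B\ge\eta\|u\|^2$ under (1).

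*Transfer.* Let $z_0=(u_0,v_0)$, where

$$
u_0(ijk)=\operatorname{sgn}(ijk)\frac{\phi_k(\phi_i+\phi_j)}{w(ijk)},\qquad v_0(ijk)=-\operatorname{sgn}(ijk)\frac{\phi_i(\phi_j+\phi_k)}{w(ijk)}.
$$

This pair lies in our space. Its pairing with $z=(u,v)$ under the bilinear form of $B$ is

$$
\sum_{ijk}\operatorname{sgn}(ijk)\,[\phi_j\phi_k\,v-\phi_i\phi_j\,u].
$$

For the pair in the statement, each of the two sums equals $\sum\operatorname{sgn}\cdot f$, so the pairing vanishes. Taking $z=z_0$ instead gives

$$
-B(z_0)=\phi_1\phi_2\phi_3\sum_{ijk}\frac{\phi_i+2\phi_j+\phi_k}{w(ijk)}\ge\frac{\|u_0\|^2}{2R}\ge\eta\|u_0\|^2,
$$

where the last step uses $P\le6R$.

The left side of (1) is positive at $z_0$, so some $z+\beta z_0$ satisfies (1). Hence

$$
B(z)=B(z+\beta z_0)-\beta^2B(z_0)\ge\eta\left(\|u+\beta u_0\|^2+\|\beta u_0\|^2\right)\ge\frac\eta2\|u\|^2.\qquad\square
$$

### 3.2 Periodic systems

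To treat lists and cycles together, we unroll a cycle onto the integers. A *periodic system* of period $N\ge3$ assigns costs $V_{ij}\in[0,\infty]$ to integers $i<j$. We require $V_{i+N,j+N}=V_{ij}$, and $V_{ij}=\infty$ when $j-i\ge N$.

An *affine permutation* is a bijection $\sigma:\mathbb Z\to\mathbb Z$ with $\sigma_{r+N}=\sigma_r+N$ and $\sum_{r=1}^N(\sigma_r-r)=0$. Its energy $H(\sigma)$ is the sum of $V_{ij}$ over pairs $i<j$, $1\le i\le N$, that it lists in the wrong order. The *states* are the affine permutations of finite energy, with law $\nu\propto e^{-H}$. In a state every item is displaced by less than $N$, so there are at most $(2N)^N$ states.

Let $s_r$ exchange positions $r,r+1$ and all their translates. The *swap chain* picks $r\in\{1,\dots,N\}$ uniformly and resamples between $\sigma$ and $\sigma s_r$ according to $\nu$. It is irreducible, because repeatedly undoing adjacent inversions leads to the identity.

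**Theorem 1 (Spectral gap).** *Suppose that lengths $\phi_i=\phi_{i+N}\in[1,R]$ satisfy*

$$
\frac{\phi_i+\phi_k}{V_{ik}}\le\frac{\phi_j}{V_{ij}}+\frac{\phi_j}{V_{jk}}\qquad(i<j<k),\tag{2}
$$

*with $1/0=\infty$ and $1/\infty=0$. Then the swap chain has spectral gap $\Omega(N^{-9}R^{-8})$.*

*Proof. A margin for every triple.* Put $t_{ij}=\tanh(V_{ij}/2)$, $d_{ij}=(\phi_i+\phi_j)/t_{ij}$, and $M=4RN^2$. Raise the smallest costs so that $d_{ij}$ becomes $\tilde d_{ij}=\min(d_{ij},M)$. Each cost rises by at most $2/N^2$, so each energy rises by at most $2$. Variances and Dirichlet forms then change by bounded factors. It therefore suffices to treat the modified system, in which every $\tilde t_{ij}\ge2/M$.

We claim that $\tilde d_{ij}+\tilde d_{jk}-\tilde d_{ik}\ge1/M$ for $i<j<k$. If $d_{ij}\ge M$ or $d_{jk}\ge M$, the left side is at least $2$. Otherwise use

$$
\max\{1,\ 2/V+t/3\}\le1/t\le1+2/V\qquad(t=\tanh(V/2)).
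$$

Here the bound involving $t/3$ is equivalent to $V(\cosh V+2)\ge3\sinh V$, which holds term by term in the power series. We get

$$
d_{ij}\ge\phi_i+\frac{2\phi_j}{V_{ij}}+\frac{t_{ij}}3,\qquad d_{jk}\ge\phi_k+\frac{2\phi_j}{V_{jk}}+\frac{t_{jk}}3,\qquad d_{ik}\le(\phi_i+\phi_k)\Bigl(1+\frac2{V_{ik}}\Bigr).
$$

Since $t_{ij},t_{jk}>2/M$, condition (2) proves the claim. Every modified triple thus has

$$
P=\tilde t_{ij}\tilde t_{ik}\tilde t_{jk}(\tilde d_{ij}+\tilde d_{jk}-\tilde d_{ik})\ge8/M^4.
$$

*Summing over triples.* Let $D_rf$ be $f$ minus its conditional mean on $\{\sigma,\sigma s_r\}$. This is an orthogonal projection in $L^2(\nu)$, and the chain is $I-N^{-1}\sum_rD_r$. Define

$$
c_r=\frac1{\phi_{\sigma_r}\phi_{\sigma_{r+1}}},\qquad a_r=\frac{\phi_{\sigma_r}}{\phi_{\sigma_r}+\phi_{\sigma_{r+1}}},\qquad G=\sum_rc_rD_r,\qquad u_r=c_rD_rf.
$$

The operators $c_rD_r$ are positive semidefinite. They commute when their indices are nonadjacent modulo $N$, so $\langle u_r,u_s\rangle\ge0$ for such indices. Consequently,

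$$
\|Gf\|^2\ge\sum_{r=1}^N\mathbb E\left[a_ru_r^2+2u_ru_{r+1}+(1-a_{r+1})u_{r+1}^2\right].
$$

In term $r$, condition on everything except the order of positions $r,r+1,r+2$, and apply Lemma 1. Infinite costs are covered by extending $f$ by zero and taking a limit of finite costs. With $\eta=1/(4R^2M^4)$, this gives

$$
\|Gf\|^2\ge\eta\sum_r\|u_r\|^2\ge\eta R^{-2}\langle f,Gf\rangle.
$$

So every nonzero eigenvalue of $G$ is at least $\eta R^{-2}$. The kernel of $G$ consists of the constants, and $G\preceq\sum_rD_r$. Hence the gap is at least $\eta/(NR^2)$. $\square$

Condition (2) is linear in the lengths. It is also unchanged by rescaling all lengths or all costs.

## 4 Acyclic rank-two preferences

Call $W$ *acyclic* if the arcs $\{(i,j):W_{ij}>0\}$ contain no directed cycle. The adjacent-transposition chain picks two neighboring items $i,j$ and puts $i$ first with probability $p_{ij}$. Its stationary law is $\mu$.

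**Theorem 2 (Acyclic inference).** *If $W$ is acyclic and has rank at most two, the adjacent-transposition chain has inverse spectral gap $O(n^9(1+n^2\|W\|)^8)$. For every $\varepsilon$, $\varepsilon$-inference takes polynomial time.*

*Proof.* Assume $n\ge3$ and $W\ne0$. By a map of determinant one, send a pair of factors with maximum determinant to $\sqrt{\|W\|}$ times the standard basis. Then every $|h_i|\le\sqrt{2\|W\|}$.

The factors lie in a closed half-plane, since otherwise their successive distinct directions would form a directed cycle. Rotate them so that $h_i=(x_i,y_i)$ with $x_i\ge0$. Set

$$
\phi_i=x_i+\frac1{n^2\sqrt{2\|W\|}},\qquad b_i=y_i/\phi_i,
$$

and number the items so that $b_1\le\dots\le b_n$. The lengths differ by a factor of at most $1+2n^2\|W\|$.

The costs $V_{ij}=\phi_i\phi_j(b_j-b_i)$ satisfy $\sum_{i<j}|V_{ij}-W_{ij}|\le1$, so using them changes the gap by a bounded factor. For these costs, (2) reads

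$$
\frac{1/\phi_i+1/\phi_k}{b_k-b_i}\le\frac{1/\phi_i}{b_j-b_i}+\frac{1/\phi_k}{b_k-b_j},
$$

which holds term by term. Repeat the items with period $n$, putting infinite costs between different periods. The states are then the ordinary rankings, and Theorem 1 gives the gap. Since $\log(1/\min\mu)\le n\log n+n^2\|W\|$, the chain mixes in polynomial time from every start.

To estimate $Z$, use self-reducibility [10]. Conditioning on the first item leaves the posterior of a principal submatrix, which is again acyclic of rank at most two. Choose the most frequently sampled first item, estimate its probability, and recurse. Each of these probabilities is $\Omega(1/n)$. Their product estimates $\mu(\sigma)$ for one order $\sigma$, and $Z=\mathcal L(\sigma)/\mu(\sigma)$. $\square$

## 5 Close and sample: the cyclic case

Throughout this section, assume

$$
r_{\min}\ge C\log(n/\varepsilon)\tag{3}
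$$

for a sufficiently large absolute constant $C$. We may assume $n\ge12$, since smaller instances can be enumerated.

We will show that a typical polygon winds once around a central point. A constant number of tangent directions of its convex hull then determines a periodic system that contains the polygon and satisfies (2). The algorithm enumerates these systems.

### 5.1 Normalization

**Lemma 2.** *It suffices to solve inference for cyclic orders, weighted by $e^{J/2}$, of zero-sum vectors $g_1,\dots,g_N$ with $N\in\{n,n+1\}$ and the following properties. Their total length $L=\sum_j|g_j|$ satisfies $L^2\le9n^2\|W\|$, and*

$$
\sum_j|\det(e,g_j)|\ge L/4\ \text{ for every unit vector }e,\qquad L|g_j|\ge r_{\min}/4\ \text{ for every }j.\tag{4}
$$

*Proof.* Choose two vertices of the zonotope $\sum_{j=0}^n[-h_j,h_j]$ with maximum determinant. Map them to $(s,0)$ and $(0,s)$, preserving determinants. The zonotope now lies in $[-s,s]^2$, so $L=\sum_{j\ge0}|h_j|\le2s$. It also contains $(\pm s,0)$ and $(0,\pm s)$, so $\sum_j|\det(e,h_j)|\ge s/\sqrt2\ge L/3$. Consequently,

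$$
L^2/3\le\sum_{i,j\ge0}|\det(h_i,h_j)|\le3n^2\|W\|.
$$

Every item has $L|h_i|\ge r_{\min}$. If $|h_0|\ge\frac12\min_{i\ge1}|h_i|$, we are done.

Otherwise $|h_0|\le L/24$, and we split the rankings by their first item $k$. This replaces $h_0,h_k$ by the single edge $h_0+h_k$ and contributes the known factor $e^{\det(h_0,h_k)/2}$. The new edge has length at least $|h_k|/2$. Both $L$ and the sum in (4) fall by at most $L/12$, so each of the $n$ merged instances satisfies (4). Estimate their total weights, choose $k$ accordingly, and sample that instance. $\square$

Fix the parameters

$$
\rho=\frac1{300},\qquad m=\left\lceil\frac{8\pi^2}{\rho^3}\right\rceil,\qquad\lambda=3\log\frac N\varepsilon,\qquad\tau=\frac{2m\lambda}{\rho L}.
$$

Conditions (3) and (4) give

$$
|g_j|\ge8\tau/\rho^2\quad\text{for every }j.\tag{5}
$$

In particular, $\delta_j:=\arcsin(\tau/|g_j|)\le\rho/8$. Let $J^*$ be the maximum of $J$.

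### 5.2 Certified systems

Index the edges periodically in angular order. Their angles $\theta_j$ are nondecreasing, with $\theta_{j+N}=\theta_j+2\pi$. Write $\theta_{ij}=\theta_j-\theta_i$.

A *guide* is a nondecreasing sequence of angles $\vartheta_a$ with $\vartheta_{a+m}=\vartheta_a+2\pi$. It *locks* a pair $i<j$ if

$$
\theta_{ij}\ge\rho/2\quad\text{and}\quad\vartheta_a\in(\theta_i+\delta_i,\ \theta_j-\delta_j)\text{ for at least two indices }a.
$$

All other pairs are *free*. Set $V_{ij}=\infty$ on locked pairs and $V_{ij}=\det(g_i,g_j)$ on free pairs. The resulting system is *certified* if:

- every free pair has $\theta_{ij}\le\pi-\rho$; and
- condition (2) holds for some lengths in $[1,\lceil L^2\rceil]$.

The system depends only on where $m$ angles lie relative to $2N$ points of the circle. So there are at most $(4N)^m$ systems, and each can be tested by linear programming.

A state of a certified system gives a cyclic order by reduction modulo $N$. Undoing its inversions one at a time shows that

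$$
H=(J^*-J)/2.\tag{6}
$$

Call a state *canonical* if consecutive edges have angles differing by less than $\pi$. A cyclic order determines these differences modulo $2\pi$, so it has at most one canonical state.

> **Algorithm 1: CloseSample**
> 1. List the certified systems and estimate their total weights $Z_q=\sum e^{-H}$.
> 2. Choose a system $q$ with probability proportional to its estimated weight.
> 3. Run its swap chain from the angular order until it has mixed.
> 4. Return the resulting cyclic order if the state is canonical and $q$ is the first listed system containing it. Otherwise repeat from step 2.

### 5.3 Typical polygons

Given a polygon with edges $g_j$, let $K$ be its convex hull, and define

$$
\phi_j=\max_{y\in K}\det(y,g_j).\tag{7}
$$

The maximum is attained where the counterclockwise boundary of $K$ has tangent direction $g_j$. At a corner, every supporting direction counts as tangent.

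The *loss* of edge $j$ is $\phi_j-\det(x,g_j)$, where $x$ is any point of that edge. It does not depend on the origin. Call the polygon *typical* if $J>J^*-\rho^2L^2$ and every loss is at most $\lambda$.

**Lemma 3 (Typical polygons wind once).** *The polygon is typical with probability at least $1-\varepsilon/2$. For a typical polygon, the origin can be chosen so that:*

1. *$K$ contains the disc of radius $\rho L$ and lies in the disc of radius $L/2$;*
2. *each point $x$ of edge $j$ has $|x|\ge\rho L/2$, and the angle from $x$ to $g_j$ lies in $[\rho,\pi-\rho]$;*
3. *the polygon winds exactly once around the origin.*

*Proof. Probability.* Summing (5) gives $\rho^2L^2/2\ge N\lambda$. So the area condition fails with probability at most $N!\,e^{-N\lambda}$.

Now fix the cyclic order of all edges except $j$. Moving $g_j$ past a block with sum $b$ changes $J/2$ by $\det(b,g_j)$. Each position therefore has $e^{-\text{loss}}$ times the weight of the best position, and the loss exceeds $\lambda$ with probability at most $Ne^{-\lambda}$. The total failure probability is at most $2N^2e^{-\lambda}\le\varepsilon/2$.

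*Shape.* By (4), the sorted polygon has width at least $L/8$ in every direction. A convex figure of minimum width $d$ has area at least $d^2/2$, so $J^*\ge L^2/64$. A typical polygon thus has $J\ge L^2/100$.

The formula $J=2\oint X\,dY$, with $X$ centered, shows that $K$ has width at least $J/L$ in every direction. By Blaschke's theorem, a planar convex figure of minimum width $d$ contains a disc of radius $d/3$ [11]. Put the origin at the center of such a disc. Since $\operatorname{diam}K\le L/2$, part 1 follows, and so does

$$
\rho L|g_j|\le\phi_j\le L|g_j|.\tag{8}
$$

On edge $j$ we have $\det(x,g_j)\ge\phi_j-\lambda\ge\rho L|g_j|/2$. This proves part 2.

*Winding.* By part 2, the polar angle increases along the polygon. Suppose that it makes at least two turns. Subdivide the edges at three points whose successive polar angles differ by $4\pi/3$. This does not change $J$ or $J^*$. The two blocks between these points have sums $a,b$ with

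$$
\det(a,b)\le-3(\rho L/2)^2\sin(2\pi/3)<-\rho^2L^2/2.
$$

Exchanging them raises $J$ above $J^*$, a contradiction. $\square$

**Lemma 4 (Covering).** *Every typical polygon is represented by a canonical state of a certified system.*

*Proof.* Use the origin from Lemma 3, and lift polar angles continuously to $\mathbb R$. Lift the direction of the edge through $x$ to $\arg x+[\rho,\pi-\rho]$. Since the polygon winds once, this lists every lifted edge exactly once. One shift of the positions makes the list an affine permutation. It is canonical because consecutive edges share a point.

At $y\in\partial K$, a unit tangent $e$ satisfies $\det(y,e)\ge\rho L$. Tangent directions therefore also lift to $\arg y+[\rho,\pi-\rho]$. Moreover, $\arg y$ increases at rate at least $4\rho/L$ per unit of arc length.

Let $y_a\in\partial K$ have polar angle $2\pi a/m$, and choose tangent directions $\vartheta_a$ there periodically. These form our guide.

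*Locked pairs are in order.* Suppose that $\vartheta_a<\theta_j-\delta_j$ and that $x$ lies on edge $j$. We claim that

$$
\arg x>\arg y_a-\pi/m.\tag{9}
$$

We may assume $\arg x<\arg y_a$. Then

$$
\theta_j-\pi+\rho\le\arg x<\arg y_a\le\vartheta_a-\rho.
$$

Let $e$ be the unit vector in direction $\vartheta_a$. These inequalities give $\det(e,g_j)\ge\tau$, $\det(y_a,e)>0$, and $\det(y_a,g_j)>0$.

Write $x-y_a=\alpha e+\beta g_j$. Since $e$ is tangent at $y_a$, we have $\det(x-y_a,e)\le0$, so $\beta\ge0$. The loss bound gives $\det(x-y_a,g_j)\ge-\lambda$, so $\alpha\ge-\lambda/\tau$. Hence $\det(y_a,x)\ge-|y_a|\lambda/\tau$, and

$$
\sin(\arg y_a-\arg x)\le\frac\lambda{\tau|x|}\le\frac1m.
$$

This angle is less than $\pi-2\rho$, so (9) follows.

Symmetrically, $\vartheta_a>\theta_i+\delta_i$ implies $\arg x<\arg y_a+\pi/m$ on edge $i$. A locked pair is separated by two guide indices, so edge $i$ precedes edge $j$.

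*Free pairs.* Let $i<k$ be free, with $\theta_{ik}\ge\rho/2$. Let $\Lambda$ be the boundary arc from the last point with tangent $\theta_i+\delta_i$ to the first point with tangent $\theta_k-\delta_k$. Its interior contains at most one $y_a$. Its polar extent is therefore at most $4\pi/m$, and

$$
\operatorname{length}(\Lambda)\le\frac{\pi L}{\rho m}\le\frac{\rho^2L}{8\pi}.\tag{10}
$$

Comparing the tangents at its ends gives

$$
\theta_{ik}\le\pi-2\rho+4\pi/m+\delta_i+\delta_k\le\pi-\rho.
$$

This is the first certification condition.

For the second, use the lengths (7). By (5) and (8), their ratio is at most $L^2$. Fix a triple and label it $1<2<3$. Condition (2) is trivial if $(1,3)$ is locked or if $V_{12}$ or $V_{23}$ is zero, so assume otherwise.

*Triples with a locked pair.* By symmetry, suppose that $(1,2)$ is locked. As $(1,3)$ is free, $\theta_3-\delta_3<\theta_2-\delta_2$. Thus $\theta_{23}<\delta_3$, the pair $(2,3)$ is free, and $V_{23}\le\tau|g_2|$. Also $\sin\theta_{13}\ge\rho/4$. By (5) and (8),

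$$
\frac{\phi_1+\phi_3}{V_{13}}\le\frac{4L}\rho\left(\frac1{|g_1|}+\frac1{|g_3|}\right)\le\frac{\rho L}\tau\le\frac{\phi_2}{V_{23}}.
$$

*Triples of free pairs.* For a point $y\in K$ to be chosen, put

$$
\ell_j=\det(y,g_j),\qquad e_j=\phi_j-\ell_j\ge0,\qquad\xi=\frac{V_{23}}{V_{12}}=\frac{|g_3|\sin\theta_{23}}{|g_1|\sin\theta_{12}}.
$$

The identity $V_{13}g_2=V_{23}g_1+V_{12}g_3$ gives $\phi_2V_{13}\ge\ell_1V_{23}+\ell_3V_{12}$. So (2) follows from

$$
e_1+e_3\le\ell_1\xi+\ell_3/\xi.\tag{11}
$$

Each $e_j$ is the integral of $|\det(dy,g_j)|$ along $\partial K$, from $y$ to a point with tangent $\theta_j$. The perimeter of $K$ is at most $L$.

If $\theta_{13}<\rho/2$, choose $y$ with tangent $\theta_2$. Then $e_1\le L|g_1|\sin\theta_{12}$ and $e_3\le L|g_3|\sin\theta_{23}$. By (8), $\ell_j\ge\rho L|g_j|/2$ for $j=1,3$. Both sines are below $\rho/2$, so $\ell_1\xi\ge e_3$ and $\ell_3/\xi\ge e_1$.

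If $\theta_{13}\ge\rho/2$, take the arc $\Lambda$ of the pair $(1,3)$. Choose $y\in\Lambda$ whose tangent is the angle in $[\theta_1+\delta_1,\theta_3-\delta_3]$ nearest to $\theta_2$. In the integral for $e_3$, directions within $\delta_3$ of $\theta_3$ contribute at most $\tau L$. The remaining part lies in $\Lambda$ and has directions in $[\theta_2,\theta_3]$. The integral for $e_1$ is symmetric. Using (10) and $\theta\le(2\pi/\rho)\sin\theta$ on $[0,\pi-\rho]$, we get

$$
e_3\le\tau L+\tfrac\rho4L|g_3|\sin\theta_{23},\qquad e_1\le\tau L+\tfrac\rho4L|g_1|\sin\theta_{12}.
$$

Again $\ell_j\ge\rho L|g_j|/2$ for $j=1,3$. Half of the right side of (11) therefore covers the two sine terms. The other half is at least $\sqrt{\ell_1\ell_3}$, which exceeds $2\tau L$ by (5). $\square$

### 5.4 The sampling guarantee

**Theorem 3 (Cyclic inference).** *There is an absolute constant $C$ such that $\varepsilon$-inference takes polynomial time for every rank-two $W$ satisfying $\sum_j|W_{ij}|\ge C\log(n/\varepsilon)$ for all $i$.*

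*Proof.* Apply Lemma 2 and run Algorithm 1. It suffices to achieve error $O(\varepsilon)$.

*Sampling one system.* The angular order has probability at least $(2N)^{-N}$. By Theorem 1, the swap chain started there mixes in polynomial time. The same bound holds after multiplying all costs by any $\beta\ge1$.

*Estimating its weight.* We use a standard annealing schedule, as in [12]. Let $Z_q(\beta)=\sum e^{-\beta H}$ and $A=N\log(2N)$. The entropy is at most $A$ and $Z_q(\beta)\ge1$, so $\beta\,\mathbb E_\beta H\le A$. By Jensen's inequality,

$$
\frac{Z_q(\beta+\beta/A)}{Z_q(\beta)}=\mathbb E_\beta\,e^{-\beta H/A}\in[e^{-1},1].
$$

Each such ratio can therefore be estimated by sampling.

Positive costs are rationals of polynomial length. After polynomially many steps, $Z_q(\beta)$ is thus within the required accuracy of the number of zero-energy states. These states permute only edges of equal direction, so their number is a known product of factorials. Dividing it by the estimated ratios gives $Z_q(1)$.

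*Accepted states.* Each cyclic order corresponds to at most one accepted pair of a system and a state. By Lemma 4, each typical order corresponds to exactly one. By (6), exact versions of steps 1–3 would produce the target law conditioned on a set containing all typical orders. By Lemma 3, this set has probability at least $1-\varepsilon/2$.

*Acceptance probability.* In a certified system, only free pairs can be inverted. Along any state, each angle is therefore within $\pi-\rho$ of the running maximum, which increases by $2\pi$ per period. So consecutive differences lie in $(-\pi,3\pi)$.

A difference of at least $\pi$ raises the running maximum by at least $\rho$, so there are at most $2\pi/\rho$ of them per period. Their locations and the cyclic order determine the state. Hence each cyclic order has at most $(N+1)^{2\pi/\rho}$ states in each of at most $(4N)^m$ systems, and the acceptance probability is $N^{-O(1)}$.

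Performing steps 1–3 to accuracy $\varepsilon N^{-O(1)}$ now gives the sampler. Multiplying the estimated acceptance probability by $e^{J^*/2}\sum_qZ_q$ estimates the total weight, and hence $Z$. $\square$

In particular, one can estimate the posterior probability of the CloseSort list to relative accuracy, even when that probability is exponentially small.

Condition (3) covers Gaussian factors at a fixed scale, the generative model used in [1]. With probability tending to one, each row sum is $\Omega(n|h_i|)$ and $\min_i|h_i|\ge1/(\sqrt n\log n)$. So (3) holds for all $\varepsilon\ge e^{-n^{1/3}}$.

## 6 Separation from earlier mixing criteria

**Acyclic does not imply monotone.** The factors $(1,0),(T,T),(0,1)$ give $W_{12}=W_{23}=T$ and $W_{13}=1$. Greaves and Zhu [3] bound the gap below by $(1-2m_p\cos(\pi/n))/(n-1)$. Here $m_p^2$ is the largest probability that three independent comparisons form a cycle. For this triple, that probability tends to $1/(1+e)>1/4$ as $T\to\infty$. Their bound is then negative on every sufficiently large instance containing the triple. Adding nearly parallel factors also removes the uniform bias required in [4]. Theorem 2 applies to all such acyclic instances.

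**Cycles can trap unrestricted swaps.** Take $h_j=\sqrt T(\cos\frac{2\pi j}7,\sin\frac{2\pi j}7)$ for $j=1,\dots,7$. The order $(2,4,6,1,3,5,7)$ traces a star that winds twice. From any rotation of this order, every adjacent swap loses $T\sin(4\pi/7)$ in log-likelihood. Escape takes time $e^{\Omega(T)}$, even if cyclic shifts are allowed. Condition (3) holds for large $T$, so it does not by itself make the unrestricted chain fast.

## 7 Related work

**Rank-two ranking.** The determinant model is a special case of the blade-chest model of Chen and Joachims [13]. The polygon reduction for rankings and the block-exchange argument used in Lemma 3 come from Liu, Chen, and Yan [1]. They determine the best and second-best lists and do not address sampling.

**Biased permutations.** For Bradley–Terry, $Z$ is a permanent and can be approximated by [8]. Greaves and Zhu [3] proved Fill's gap conjecture for monotone probabilities. Gheissari, Lee, and Vigoda [4] proved $\Theta(n^2)$ mixing under uniform bias and asked for more general sufficient conditions. Acyclicity alone is insufficient, by an example of Bhakta, Miracle, Randall, and Streib [5].

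**Local-to-global bounds.** Expanding the square of a generator is the discrete Bochner method [7]. Our use of commuting projections and adjacent triples follows [3]. For equal lengths, $P\ge0$ is their condition $m_p\le1/2$, and their gap bound for lists is much sharper than ours.

The length fractions in $B$ come from the colored path complexes of Leake, Lindberg, and Oveis Gharan [6]. They use these fractions to prove log-concavity, while their mixing theorem concerns the equal-length case. Lemma 1, criterion (2), and the covering by certified systems are the new steps here.

**The ABC model.** Three edge vectors summing to zero, taken with equal multiplicities, give the equal-density ABC model on a ring. Its dynamics were studied by Bertini, Cancrini, and Posta [14]. Theorem 3 allows all edges to have different directions and lengths.

## 8 Limitations

We do not settle cyclic matrices that violate (3). For a fixed matrix, (3) also limits the accuracy to $\varepsilon\ge ne^{-r_{\min}/C}$. The proof needs this condition because very short edges can run backward with substantial probability. The phase transition of the ABC model occurs at bounded row sums, inside the unresolved range. Theorem 2 has neither restriction.

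The exponents are large, and those of Theorem 3 are far too large for practical use. The results establish polynomial-time solvability, and finding a fast sampler remains open.

## 9 Conclusion

Rank-two structure makes posterior sampling and normalization tractable for all acyclic preferences, and for cyclic preferences in which every item carries logarithmic total signal. In both cases the factors supply item lengths that yield a spectral gap. A coordinate suffices without cycles, and the support function of a typical polygon takes its place when cycles are present.
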